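# THE JUMPS OF A LOCAL POLYNOMIAL QUANTILE ESTIMATOR COUNT ITS ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial quantile estimator of order $p$ is a discontinuous, piecewise polynomial function of the covariate. We ask how many jumps it has on an interior interval. We consider i.i.d. data from a fixed regular model with a $C^{p+1}$ quantile curve, and a compactly supported kernel vanishing at its endpoints. We prove a law of large numbers with explicit constants whenever $h\to0$ and $nh/\log n\to\infty$. Unless the curve is a polynomial of degree at most $p$, the number of jumps has order $\sqrt{n/h}+nh^{p+1}$, which is $n$ times the order of the estimation error. The agreement goes beyond rates. For the local linear Epanechnikov fit of a non-affine curve, the count is asymptotically within $0.2\%$ of $An$ times a weighted $L^1$ error at bandwidth $ch$, where $A\approx8.61$ and $c\approx1.18$ depend on neither the model nor the quantile level. Taking $c$ times the bandwidth that gives the fewest jumps on a grid then yields an error asymptotically within $0.2\%$ of that of the best such bandwidth, without any pilot estimate.

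**Mathematics Subject Classification.** 62G08, 62G20, 60F05.

*Keywords and phrases.* Conditional quantile estimation, breakpoints, bandwidth selection, local limit theorem.

## 1. INTRODUCTION

Let $Q(\alpha|x)$ be the conditional quantile of level $\alpha$ of a real response $Y$ given a real covariate $X=x$. Local polynomial estimators of this curve and of its derivatives are usually studied through a Bahadur representation, which replaces them by a kernel average; see Chaudhuri [4] and Guerre and Sabbah [6]. Sabbah [13] obtains uniform confidence bands in this way.

The kernel average is continuous in $x$, but the estimator is not. The fitted polynomial passes through $p+1$ observations. As the window slides, this polynomial stays fixed for a while, and then exchanges one of these observations for another. The curve at the centre of the band therefore consists of polynomial arcs separated by jumps. Such roughness is usually regarded as a defect to be smoothed away, as in Zhou and Wu [17]. We ask how many jumps there are, and what their number says about the fit.

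Our first contribution is a law of large numbers for this number. It holds whether the variance dominates, the bias dominates, or the two balance. It cannot be read off the Bahadur representation, whose remainder is much larger than a typical jump.

Our second contribution concerns the choice of the bandwidth. The bands of [13] need an estimate of the sparsity function, and plug-in bandwidths also need an estimate of a higher derivative of the curve. The number of jumps turns out to combine these unknown functions in almost exactly the same way as the $L^1$ error does. It is thus an observable substitute for the error, and it can be minimized. Existing selectors include the rule of thumb of Yu and Jones [16] and the cross-validation of Li, Li and Li [10]. For density estimation, Hall and Wand [7] study the asymptotic $L^1$ risk, whose form reappears below. Our rule is akin in spirit to the quasi-optimality criterion for inverse problems (see Bauer and Reiß [1]), which looks for the estimate that is least sensitive to its tuning parameter.

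We know of no earlier asymptotic count of these jumps. The closest result is that of Portnoy [11], who bounds by $O_{\mathbb P}(n\log n)$ the number of breakpoints of a linear regression quantile as the *level* varies. Bovik [2] studies the constant stretches of an unweighted running median. Our proof starts from the finite-sample density of regression quantiles, due to Koenker and Bassett [9]. Knight [8] obtained the limit law of the interpolated covariates of a single fit, and Portnoy [12] combined the finite-sample density with local limit expansions. We use it to compute the rate at which a fit ceases to be optimal, in the manner of Rice's formula.

We now fix the setting. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$. Let $f$ be the density of $X$, and let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional distribution function and density of $Y$. Fix $\alpha\in(0,1)$ and an integer $p\ge0$. Write $Q(x)=Q(\alpha|x)$, $Q_j=Q^{(j)}/j!$ and $\ell(t)=t\{\alpha-\mathbb I(t<0)\}$. The fit $\widehat P_x$ minimizes
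$$\sum_{i=1}^n\ell\big(Y_i-P(X_i)\big)K\Big(\frac{X_i-x}{h}\Big)\tag{1.1}$$
over polynomials $P$ of degree at most $p$, and $\widehat b_j(x)=\widehat P_x^{(j)}(x)/j!$ estimates $Q_j(x)$.

Let $\mathcal X_0$ be an interior compact interval. Define $J_n(h)$ as the least $k$ such that $\mathcal X_0$ can be partitioned into $k+1$ intervals, on each of which a single polynomial minimizes (1.1) for all $x$. Define the errors
$$\mathcal E_j(h)=\int_{\mathcal X_0}|\widehat b_j(x)-Q_j(x)|\,g(x)\,dx,\qquad g(x)=f(x)f(Q(x)|x).$$
To first order, $\mathcal E_0(h)$ is the probability that a new observation has its covariate in $\mathcal X_0$ and falls between the estimated curve and the true one.

In the most common case our result reads as follows. Take $p=1$ and the Epanechnikov kernel. Suppose that Assumptions A.1–A.4 of the Appendix hold and that $Q$ is not affine on $\mathcal X_0$. Then
$$1-o_{\mathbb P}(1)\le\frac{J_n(h)}{A_0\,n\,\mathcal E_0(c_0h)}\le1.002+o_{\mathbb P}(1),\qquad A_0=8.61\ldots,\quad c_0=1.180\ldots\tag{1.2}$$

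Section 2 states the results for general orders, kernels and derivatives. The Appendix contains the assumptions and the proofs.

## 2. MAIN RESULTS

We first check that $J_n(h)$ counts visible jumps.

**Lemma 2.1.** *Under Assumptions A.1–A.4, the following holds with probability tending to one. The number $J_n(h)$ is finite. The polynomials of two adjacent pieces interpolate $p$ common observations, and for each $j=0,\dots,p$ their $j$th derivatives differ at the common endpoint.*

Each of the piecewise polynomial curves $\widehat b_0,\dots,\widehat b_p$ thus has exactly $J_n(h)$ jumps.

Let $\mathbf U(u)=(1,u,\dots,u^p)^\top$ and $\mathbf N=\int K\mathbf U\mathbf U^\top$. With coordinates numbered from $0$, the equivalent kernels and their constants are
$$K_j^*=(\mathbf N^{-1}\mathbf U)_jK,\qquad m_j=\int K_j^*(u)u^{p+1}du,\qquad s_j=\|K_j^*\|_2.$$
For $v\in(-1,1)^p$, let $\pi_v(u)=\prod_{l=1}^p(u-v_l)$ and let $\Delta(v)$ be the Vandermonde determinant. Put $L_v=K'\pi_v-Kr_v$, where $r_v$ is the unique polynomial of degree at most $p$ for which $\int L_v\mathbf U=0$. Define
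$$m(v)=\int L_v(u)u^{p+1}du,\qquad s(v)=\|L_v\|_2,$$
$$\nu(dv)=\frac{\Delta(v)^2\prod_lK(v_l)}{p!\,\det\mathbf N}\Big(\int_{-1}^1|\pi_v(u)|\,du\Big)dv.$$
For $p=0$, we take $\pi_v=1$ and $\nu$ is a single atom of mass $2$. All these objects depend only on $p$ and $K$.

The model enters through $\beta(x)=g(x)Q_{p+1}(x)$ and $\sigma^2(x)=\alpha(1-\alpha)f(x)$. Let $\Psi(m,s)=\mathbb E|m+sZ|$, where $Z$ is standard normal, and set
$$R_n(h;m,s)=\int_{\mathcal X_0}\Psi\Big(m\beta(x)h^{p+1},\frac{s\,\sigma(x)}{\sqrt{nh}}\Big)dx,\qquad \Gamma_n(h)=\int R_n\big(h;m(v),s(v)\big)\,\nu(dv).$$
Finally let $\rho_n(h)=(nh)^{-1/2}+h^{p+1}$.

**Theorem 2.2.** *Under Assumptions A.1–A.4,*
$$J_n(h)/n=\Gamma_n(h)+o_{\mathbb P}(\rho_n(h)),\tag{2.1}$$
*and, for $j=0,\dots,p$,*
$$h^j\mathcal E_j(h)=R_n(h;m_j,s_j)+o_{\mathbb P}(\rho_n(h)).\tag{2.2}$$

The new statement is (2.1). Formula (2.2) is the usual form of the $L^1$ error, and we prove it because we need it uniformly over a grid.

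Put $\bar m=\int|m|\,d\nu$ and $\bar s=\int s\,d\nu$. Both are positive (Section A.2). Hence, if $Q^{(p+1)}$ is not identically zero on $\mathcal X_0$, then $\Gamma_n\asymp\rho_n$ and $J_n(h)/(n\Gamma_n(h))\to1$ in probability.

When $nh^{2p+3}\to0$, Theorem 2.2 gives
$$J_n(h)=(1+o_{\mathbb P}(1))\,\bar s\,\Big(\frac{2\alpha(1-\alpha)\,n}{\pi h}\Big)^{1/2}\int_{\mathcal X_0}\sqrt{f(x)}\,dx.\tag{2.3}$$
The right-hand side does not involve the conditional law of $Y$. If $Q^{(p+1)}\not\equiv0$ on $\mathcal X_0$, then (2.3) holds *only* when $nh^{2p+3}\to0$, because the ratio of $n\Gamma_n(h)$ to the leading term of (2.3) is a strictly increasing function of $nh^{2p+3}$. A failure of undersmoothing therefore shows up as an excess of jumps.

We next compare (2.1) with (2.2). For $j$ such that $m_j\ne0$, define
$$c_j=\Big(\frac{\bar m\,s_j}{|m_j|\,\bar s}\Big)^{2/(2p+3)},\qquad A_j=\frac{\bar s\sqrt{c_j}}{s_j},\qquad\theta=\sup_{t\ge0}\frac{\int\Psi(t\,m(v),s(v))\,\nu(dv)}{\Psi(t\bar m,\bar s)}.$$
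For a symmetric kernel, $m_j\neq0$ exactly when $p-j$ is odd. Consider the grid
$$\mathcal H_n=\{e^{-k/\log n}:k\in\mathbb N\}\cap[n^{-1}\log^2n,\ \log^{-2}n],$$
and let $\widehat h_j$ minimize $h^{-j}J_n(h)$ over $\mathcal H_n$. In particular, $\widehat h_0$ gives the curve with the fewest jumps.

**Theorem 2.3.** *Suppose that Assumptions A.1–A.3 hold, that $m_j\ne0$, and that $Q^{(p+1)}$ is not identically zero on $\mathcal X_0$. Then $1\le\theta\le2$, and the following hold.*

*(i) For every bandwidth sequence satisfying Assumption A.4,*
$$1-o_{\mathbb P}(1)\le\frac{J_n(h)}{A_j\,n\,(c_jh)^j\,\mathcal E_j(c_jh)}\le\theta+o_{\mathbb P}(1).$$

*(ii) The selected bandwidth satisfies*
$$\mathcal E_j(c_j\widehat h_j)\le(\theta+o_{\mathbb P}(1))\min_{h\in\mathcal H_n}\mathcal E_j(c_jh).$$
*Moreover $n^{1/(2p+3)}\widehat h_j$ converges in probability to the unique minimizer of $t\mapsto t^{-j}\Gamma_1(t)$.*

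For the Epanechnikov kernel, the factor $\theta$ is very close to one.

**Corollary 2.4.** *Let $K(u)=\frac34(1-u^2)_+$. Then $\theta<1.014$ for every $p$. For $p=1$, we have $\theta<1.002$, $c_0=1.180\ldots$ and $A_0=8.61\ldots$, so that (1.2) holds under the assumptions of Theorem 2.3(i).*

We close with the scope of these results. They are asymptotic and concern a fixed model, and we claim no uniformity over smoothness classes. The uniform and Gaussian kernels are not covered. The selector targets the $L^1$ error, and we make no claim about the coverage of a band computed with it.

## APPENDIX A. ASSUMPTIONS AND PROOFS

Below, $c$ and $C$ are positive constants whose values may change, and $|\cdot|$ is the Euclidean norm. The interval $\mathcal X_0$ has positive length and lies in the interior of a compact interval $\mathcal X$.

**Assumption A.1.** The density $f$ is continuous and positive on $\mathcal X$. The map $(x,y)\mapsto f(y|x)$ is bounded and continuous on $\mathcal X\times\mathbb R$, and $f(Q(x)|x)>0$ on $\mathcal X$.

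**Assumption A.2.** The function $Q$ is $p+1$ times continuously differentiable on $\mathcal X$.

**Assumption A.3.** The kernel $K$ is positive on $(-1,1)$, vanishes elsewhere, and integrates to one. Its restriction to $[-1,1]$ is continuously differentiable.

**Assumption A.4.** The bandwidth $h=h_n$ satisfies $h\to0$ and $nh/\log n\to\infty$.

Assumption A.3 is of the same type as in [13], and makes $K$ Lipschitz on $\mathbb R$. Assumption A.4 requires no undersmoothing. No moment of $Y$ is needed.

### A.1. Proof of Theorem 2.2

Write
$$d=p+1,\qquad N=nh,\qquad\rho=\rho_n(h),\qquad V=N\rho,\qquad\lambda_n=N^{-1/2}/\rho\in(0,1).$$
All estimates hold for $n$ large, uniformly in $x\in\mathcal X_0$. We shall also prove that, for every $\varepsilon>0$ and $n$ large,
$$\mathbb P\big(J_n(h)<n\Gamma_n(h)-\varepsilon n\rho\big)+\mathbb P\big(|h^j\mathcal E_j(h)-R_n(h;m_j,s_j)|>\varepsilon\rho\big)\le C_\varepsilon h,\tag{A.1}$$
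where $C_\varepsilon$ does not depend on the bandwidth sequence.

**Step 1: centring.** Given $x$, put $u_i=(X_i-x)/h$ and identify a polynomial $P$ with the vector $\mathbf b$ such that $P(x+hu)=\mathbf b^\top\mathbf U(u)$. Let $\mathbf b^0=(h^jQ_j(x))_{0\le j\le p}$.

Choose $\epsilon_0>0$ such that $f(y|z)\ge c$ and $c\le F(y|z)\le1-c$ whenever $z\in\mathcal X$ and $|y-Q(z)|\le\epsilon_0$. Then choose $\epsilon\in(0,1/2)$ such that
$$|\mathbf b^\top\mathbf U(u)-Q(x+hu)|<\epsilon_0\quad\text{for }|\mathbf b-\mathbf b^0|\le2\epsilon,\ |u|\le2.$$
On this ball, the function
$$\mathbf M(\mathbf b)=\int K(u)\mathbf U(u)f(x+hu)\{F(\mathbf b^\top\mathbf U(u)|x+hu)-\alpha\}\,du$$
is the gradient of a function with Hessian between $cI$ and $CI$. Also $\mathbf M(\mathbf b^0)=O(h^{p+1})$. So $\mathbf M$ has a zero $\mathbf b^*=\mathbf b^0+O(h^{p+1})$.

Linearizing the equation $\mathbf M(\mathbf b^*)=0$ gives, uniformly for $|u|\le2$,
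$$b_j^*-b_j^0=h^{p+1}\{m_jQ_{p+1}(x)+o(1)\},\qquad\mathbf b^{*\top}\mathbf U(u)-Q(x+hu)=-h^{p+1}\{Q_{p+1}(x)\chi(u)+o(1)\}.\tag{A.2}$$
Here $\chi(u)=u^{p+1}-\sum_jm_ju^j$ is the monic orthogonal polynomial of degree $p+1$ for the weight $K$. Let $\mathcal B$ be the open ball with centre $\mathbf b^*$ and radius $\epsilon$.

**Step 2: a change of measure.** We need the score to have a bounded density. We obtain one by planting $d$ observations in the window.

The vectors $(K\mathbf U)'(u)$, $|u|<1$, span $\mathbb R^d$. Otherwise $K\pi$ would be constant on $(-1,1)$, hence zero, for some nonzero polynomial $\pi$. By the inverse function theorem, there are disjoint open intervals $I_0,\dots,I_p\subset(-1,1)$ on whose product the map $(t_k)\mapsto\sum_kK(t_k)\mathbf U(t_k)$ is a $C^1$ diffeomorphism onto its image.

Let $\gamma_k$ be a Lipschitz probability density with compact support in $I_k$. If the $t_k$ are independent with densities $\gamma_k$, then $-\alpha\sum_kK(t_k)\mathbf U(t_k)$ has a continuous, compactly supported density $\phi$.

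Put $f_+(z)=f(z)\{1-F(Q(z)+\epsilon_0|z)\}\ge c$ and
$$\Xi_x=\frac{(n-d)!}{n!}\prod_{k=0}^p\sum_{i=1}^n\frac{\gamma_k(u_i)\,\mathbb I(Y_i>Q(X_i)+\epsilon_0)}{h\,f_+(X_i)}.$$
Each summand has mean one, and the $I_k$ are disjoint. Therefore $d\mathbb P_x=\Xi_x\,d\mathbb P$ defines a probability. Under $\mathbb P_x$, the sample is a random permutation of $n-d$ ordinary observations and $d$ independent *planted* ones. The $k$th planted observation has rescaled covariate with density $\gamma_k$, and lies strictly above every polynomial in $\mathcal B$.

Let $\Omega_n$ be the event that, for all $x\in\mathcal X_0$,

- $|\Xi_x-1|\le(\log n/N)^{1/5}$, and
- every minimizer of (1.1) lies in $\mathcal B$.

Then $\mathbb P(\Omega_n^c)=O(n^{-2})$. To see this, consider the $d$ sums in $\Xi_x$, divided by $n$, together with
$$N^{-1}\sum_iK(u_i)\{\ell(Y_i-\mathbf b^\top\mathbf U(u_i))-\ell(Y_i-Q(x))\},\qquad|\mathbf b-\mathbf b^0|\le2\epsilon.$$
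These are averages of i.i.d. terms with size and variance $O(1/h)$. Their Lipschitz constants in $(x,\mathbf b)$ are polynomial in $n$. By Bernstein's inequality on a grid of polynomial size, they are uniformly within $(\log n/N)^{1/4}$ of their means, outside an event of probability $O(n^{-2})$. This gives the first property. The mean of the last average has gradient $\mathbf M$, so on $\partial\mathcal B$ it exceeds its value at $\mathbf b^*$ by at least $c\epsilon^2$. Convexity gives the second property.

Consequently, uniformly over events $E$,
$$\mathbb P(E\cap\Omega_n)\le(1+o(1))\,\mathbb P_x(E),\qquad\mathbb P(E)=\mathbb P_x(E)+o(1).\tag{A.3}$$

**Step 3: an exact formula.** A *basis* is a set $B$ of $d$ observations with $|u_i|<1$ whose interpolating polynomial $\mathbf b_B$ lies in $\mathcal B$. Almost surely, this polynomial passes through no other observation with covariate in $\mathcal X$.

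Relabel the rescaled covariates of $B$ as $\mathbf u=(u_0,\dots,u_p)$. Let $\boldsymbol\Lambda_k$ be the coefficient vectors of the Lagrange polynomials with these nodes. The entries of $\Delta(\mathbf u)\boldsymbol\Lambda_k$ are cofactors, so
$$|\Delta(\mathbf u)|\,|\boldsymbol\Lambda_k|\le C,\qquad|\boldsymbol\Lambda_k|\ge c,\tag{A.4}$$
where the second bound follows from $\boldsymbol\Lambda_k^\top\mathbf U(u_k)=1$. For $0\le t\le1$ define
$$\mathbf S_t=\sum_{i\notin B}K(u_i-t)\mathbf U(u_i)\{\mathbb I(Y_i<\mathbf b_B^\top\mathbf U(u_i))-\alpha\},$$
$$\Pi_t=\{\mathbf w\in\mathbb R^d:(\alpha-1)K(u_k-t)\le\boldsymbol\Lambda_k^\top\mathbf w\le\alpha K(u_k-t),\ 0\le k\le p\}.$$
The derivative at $\mathbf b_B$, in direction $\mathbf e$, of the criterion (1.1) for the point $x+ht$ is
$$\sum_{k=0}^p\big\{K(u_k-t)\,\ell(-y_k)+y_k\,\boldsymbol\Lambda_k^\top\mathbf S_t\big\},\qquad y_k=\mathbf e^\top\mathbf U(u_k).\tag{A.5}$$
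So $B$ is optimal at $x+ht$ if and only if $\mathbf S_t\in\Pi_t$. If $\mathbf S_t$ is interior to $\Pi_t$, the minimizer is unique. This is the optimality condition of [9].

No planted observation belongs to a basis. The change of variables from the observations of $B$ to $(\mathbf u,\mathbf b)$ has Jacobian $h^d|\Delta(\mathbf u)|$. Hence, for any nonnegative function $\Phi$ of $\mathbf u$, $\mathbf b_B$ and $(\mathbf S_t)$ that is symmetric in the nodes,
$$\mathbb E_x\sum_B\Phi=\binom{n-d}{d}h^d\int_{(-1,1)^d}\int_{\mathcal B}|\Delta(\mathbf u)|\prod_{k=0}^pf(x+hu_k)f(\mathbf b^\top\mathbf U(u_k)|x+hu_k)\;\mathbb E[\Phi]\,d\mathbf b\,d\mathbf u.\tag{A.6}$$
In the inner expectation, $\mathbf b$ is fixed and $\mathbf S_t=\mathbf S_t^\circ+\mathbf T_t$. The term $\mathbf S_t^\circ$ is the sum over $n-2d$ ordinary observations. The independent term $\mathbf T_t$ is the sum over the planted ones. It satisfies $|\mathbf T_t-\mathbf T_0|\le Ct$, and $\mathbf T_0$ has density $\phi$.

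In particular, $\mathbb P_x$-almost surely no basis has $\mathbf S_0\in\partial\Pi_0$. On $\Omega_n$, the set of minimizers is compact and convex. Its extreme points come from bases: if a minimizer interpolates fewer than $d$ observations of positive weight, the criterion is affine along some line near it. By (A.3), for each fixed $x$ the minimizer is thus almost surely unique on $\Omega_n$, with $\mathbf S_0$ interior to $\Pi_0$.

**Step 4: the probability of a change in a short interval.** Let $\eta\in(0,1]$ and $\tau=\eta/V$. Let $E(x,\eta)$ be the event that some basis is optimal at $x$ but not at $x+h\tau=x+\eta/(n\rho)$. Set
$$\mathbf b=\mathbf b^*+\mathbf z/\sqrt N,\qquad\mathbf D_n=(\mathbf S_\tau^\circ-\mathbf S_0^\circ)/\eta.$$
To describe the limit of $\mathbf D_n$, put
$$\mathbf A=-\int K'\mathbf U\mathbf U^\top,\qquad\mathbf L=K'\mathbf U+\mathbf A\mathbf N^{-1}K\mathbf U,\qquad\mathbf m=\int\mathbf L(u)u^{p+1}du.$$
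Then $\int\mathbf L\mathbf U^\top=0$, so $\mathbf a^\top\mathbf L=L_v$ whenever $\mathbf a^\top\mathbf U=\pi_v$. For a Wiener process $W$ and $\lambda\in[0,1]$, define
$$\mathbf G=\sigma(x)\int K\mathbf U\,dW,\qquad\mathbf D=(1-\lambda)\beta(x)\mathbf m-\lambda\sigma(x)\int\mathbf L\,dW.$$
Let $\varphi_{\mathbf G}$ be the density of $\mathbf G$. The next lemma is proved in Section A.4.

**Lemma A.5.** *(i) For each $r>0$, uniformly in $x\in\mathcal X_0$, $\eta\in(0,1]$ and $|\mathbf z|\le\epsilon\sqrt N$,*
$$N^{d/2}\,\mathbb E\big[\mathbb I(|\mathbf S_0^\circ|\le r)(1+|\mathbf D_n|^2)\big]\le Ce^{-c|\mathbf z|^2}.$$

*(ii) Let $x_n\to x$, $\lambda_n\to\lambda$ and $\eta_n\in(0,1]$. Fix $\mathbf z$ and write $g=g(x)$. For every continuous $H$ with compact support in $\mathbb R^d\times\mathbb R^d$,*
$$N^{d/2}\,\mathbb EH(\mathbf S_0^\circ,\mathbf D_n)\to\varphi_{\mathbf G}(-g\mathbf N\mathbf z)\int\mathbb E[H(\mathbf w,\mathbf D)\mid\mathbf G=-g\mathbf N\mathbf z]\,d\mathbf w.$$

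By (i), the convergence in (ii) extends to continuous functions $H_n\to H$, provided that the convergence is locally uniform and $|H_n(\mathbf w,\mathbf y)|\le C(1+|\mathbf y|)\,\mathbb I(|\mathbf w|\le r)$.

Apply (A.6) with $\Phi=\mathbb I(\mathbf S_0\in\Pi_0,\ \mathbf S_\tau\notin\Pi_\tau)$. Almost surely at most one basis is optimal at $x$, so the left-hand side equals $\mathbb P_x(E(x,\eta))$.

Condition on the ordinary observations. The indicator $\Phi$ differs from $\mathbb I(\mathbf S_0\in\Pi_0,\ \mathbf S_0+\eta\mathbf D_n\notin\Pi_0)$ only if $\mathbf S_0\in\Pi_0$ and, for some $k$, the number $\boldsymbol\Lambda_k^\top(\mathbf S_0+\eta\mathbf D_n)$ is within $C\tau|\boldsymbol\Lambda_k|$ of $(\alpha-1)K(u_k)$ or $\alpha K(u_k)$. By (A.4), this confines $\mathbf S_0$ to a bounded set of volume $O(\tau)$. Therefore, for a fixed $r$,
$$\eta^{-1}\mathbb E[\Phi]=\mathbb EH_\eta(\mathbf S_0^\circ,\mathbf D_n)+O(V^{-1})\,\mathbb P(|\mathbf S_0^\circ|\le r),$$
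where
$$H_\eta(\mathbf w,\mathbf y)=\frac1\eta\int_{\Pi_0\setminus(\Pi_0-\eta\mathbf y)}\phi(\mathbf w'-\mathbf w)\,d\mathbf w'.$$

The domain of integration is a union of $d$ slabs along faces of $\Pi_0$, with overlaps of volume $O(\eta^2)$ for fixed $\mathbf u$ and bounded $\mathbf y$. So for fixed distinct nodes, $H_\eta(\mathbf w,\mathbf y)$ extends to a jointly continuous function of $(\eta,\mathbf w,\mathbf y)$ with $\eta\in[0,1]$. By (A.4), it is bounded by $C|\mathbf y|\,\mathbb I(|\mathbf w|\le r)$, uniformly in $\mathbf u$. Moreover
$$\int H_\eta(\mathbf w,\mathbf y)\,d\mathbf w=\frac{|\Delta(\mathbf u)|}{\eta}\Big\{\prod_kK(u_k)-\prod_k\big(K(u_k)-\eta|\boldsymbol\Lambda_k^\top\mathbf y|\big)_+\Big\}=:\omega_\eta(\mathbf u,\mathbf y).$$

Now take sequences along which $(x_n,\lambda_n,\eta_n)$ converges. In (A.6),
$$\binom{n-d}{d}h^d\,d\mathbf b\sim\frac{N^{d/2}}{d!}\,d\mathbf z,$$
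and the product of densities tends to $g^d$. Lemma A.5 gives both the pointwise limit of the integrand and an integrable bound for it. The substitution $\mathbf z\mapsto-g\mathbf N\mathbf z$ then removes the conditioning on $\mathbf G$. Since the sequences were arbitrary, we obtain, uniformly in $x\in\mathcal X_0$ and $\eta\in(0,1]$,
$$\mathbb P_x(E(x,\eta))=\eta\,\{\kappa(x,\lambda_n,\eta)+o(1)\},\tag{A.7}$$
where
$$\kappa(x,\lambda,\eta)=\frac1{d!\,\det\mathbf N}\int_{(-1,1)^d}|\Delta(\mathbf u)|\,\mathbb E\,\omega_\eta(\mathbf u,\mathbf D)\,d\mathbf u.$$
The function $\kappa$ is continuous on $\mathcal X_0\times[0,1]^2$, by dominated convergence.

At $\eta=0$ we have $\omega_0=|\Delta(\mathbf u)|\sum_k|\boldsymbol\Lambda_k^\top\mathbf y|\prod_{l\ne k}K(u_l)$, and the $d$ terms contribute equally. Take $k=0$ and $v=(u_1,\dots,u_p)$. The Lagrange polynomial is then $\pi_v/\pi_v(u_0)$, and $|\Delta(\mathbf u)|=|\pi_v(u_0)\Delta(v)|$. Integrating over $u_0$ gives
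$$\kappa(x,\lambda,0)=\int\Psi\big((1-\lambda)\beta(x)m(v),\ \lambda\sigma(x)s(v)\big)\,\nu(dv).$$
Since $\rho\lambda_n=N^{-1/2}$ and $\rho(1-\lambda_n)=h^{p+1}$, it follows that
$$\rho\int_{\mathcal X_0}\kappa(x,\lambda_n,0)\,dx=\Gamma_n(h).\tag{A.8}$$

**Step 5: the number of jumps.** Divide $\mathcal X_0$ into $2^k$ equal cells of length $\delta$. Let $J^{(k)}$ be the number of cells whose two endpoints have no common minimizer. Clearly $J^{(k)}\le J_n(h)$.

On $\Omega_n$, the minimizer is almost surely unique at every dyadic point, so $J^{(k)}$ is nondecreasing in $k$. If its limit is finite, the dyadic points split into consecutive runs, each with a single minimizer. By continuity of (1.1) in $x$, that polynomial is a minimizer on the closure of its run. Hence $J^{(k)}\uparrow J_n(h)$ almost surely on $\Omega_n$.

On $\Omega_n$, the cell starting at $x$ is counted if and only if $E(x,n\rho\delta)$ occurs, up to a null event. Use the first part of (A.3), then (A.7) and (A.8), and let $k\to\infty$ with $n$ fixed. Monotone convergence gives
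$$\mathbb E[J_n(h)\,\mathbb I(\Omega_n)]\le n\Gamma_n(h)+o(n\rho).\tag{A.9}$$

For the lower bound, fix $\varepsilon>0$. Choose $\eta_0\in(0,1]$ such that replacing $0$ by any $\eta\le\eta_0$ changes $\int_{\mathcal X_0}\kappa\,dx$ by at most $\varepsilon/4$, for all $\lambda$. Choose $k$ so that $\eta_0/2\le n\rho\delta\le\eta_0$. There are then $O(n\rho/\eta_0)$ cells. The second part of (A.3), with (A.7) and (A.8), gives
$$\mathbb EJ^{(k)}\ge n\Gamma_n(h)-\varepsilon n\rho/2\quad\text{for $n$ large.}$$

To bound the variance, consider two statistics that depend only on the observations whose covariates lie in two disjoint intervals, of probabilities $q_1$ and $q_2$ respectively. Their correlation is at most
$$\Big\{\frac{q_1q_2}{(1-q_1)(1-q_2)}\Big\}^{1/2}\tag{A.10}$$
in absolute value. For $n=1$, the two statistics can be taken to vanish outside their intervals. Their covariance is then minus the product of their means $\mu_1,\mu_2$, and their variances are at least $\mu_i^2(1-q_i)/q_i$. The general case follows from Witsenhausen [15]: for independent pairs $(A_i,B_i)$, the maximal correlation between $(A_i)_{i\le n}$ and $(B_i)_{i\le n}$ is the largest of the individual maximal correlations.

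Since $\delta\le h$, the indicator of a cell depends only on the observations in an interval of length at most $3h$. There are $O(h\delta^{-2})$ pairs of cells whose intervals overlap. By (A.10), every other pair has covariance $O(h)$. Thus
$$\operatorname{Var}J^{(k)}\le Ch\delta^{-2}\le Ch(n\rho)^2/\eta_0^2.$$
Chebyshev's inequality bounds the first probability in (A.1).

The variable $\{J_n(h)-n\Gamma_n(h)\}\mathbb I(\Omega_n)/(n\rho)$ is bounded below, and its negative part tends to zero in probability. By (A.9), its mean is at most $o(1)$. It therefore tends to zero in $L^1$, which proves (2.1).

**Step 6: the error.** Let $\widehat{\mathbf b}$ be the minimizer in the coordinates of Step 1. Apply (A.6) with $\Phi=\mathbb I(\mathbf S_0\in\Pi_0)$ times a function of $\mathbf b_B$, and use Lemma A.5 with $H(\mathbf w)=\int_{\Pi_0}\phi(\mathbf w'-\mathbf w)\,d\mathbf w'$. Note that $\int H=|\Delta(\mathbf u)|\prod_kK(u_k)$, and that Andréief's identity gives
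$$\int\Delta(\mathbf u)^2\prod_kK(u_k)\,d\mathbf u=d!\,\det\mathbf N.$$
So under $\mathbb P_x$, on the event that some basis is optimal, $\sqrt N(\widehat{\mathbf b}-\mathbf b^*)$ has a density bounded by $Ce^{-c|\mathbf z|^2}$. This density converges to $\det(g\mathbf N)\varphi_{\mathbf G}(-g\mathbf N\mathbf z)$, whose $j$th marginal is centred normal with standard deviation $\sigma(x)s_j/g(x)$.

Let $e(x)$ be the infimum of $\min\{1,h^j|\widehat b_j(x)-Q_j(x)|\}$ over all minimizers at $x$. It depends only on the observations in the window. By the preceding paragraph, (A.2) and the properties of $\Omega_n$, uniformly in $x$,
$$\mathbb Ee(x)^2\le C\rho^2,\qquad g(x)\,\mathbb Ee(x)=\Psi\big(m_j\beta(x)h^{p+1},\,s_j\sigma(x)N^{-1/2}\big)+o(\rho).$$
By (A.10), the variance of $\int_{\mathcal X_0}e\,g$ is at most $Ch\rho^2$. On $\Omega_n$, the minimizer is almost surely unique for almost every $x$, so this integral equals $h^j\mathcal E_j(h)$. Chebyshev's inequality and $\mathbb P(\Omega_n^c)=O(n^{-2})$ complete the proof of (A.1) and (2.2). ∎

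### A.2. Proof of Theorem 2.3

Orthogonality and integration by parts give
$$m(v)=\int K'\pi_v\chi=-\int K\pi_v\chi'.$$
The $\pi_v$ span the polynomials of degree at most $p$, and $\chi'$ is a nonzero such polynomial. So $m(v)$ is a nonzero polynomial in $v$, and $\bar m,\bar s>0$.

The function $\Psi$ is a norm on $\mathbb R^2$ and is even in each argument. For $s\ge0$,
$$\max\{|m|,s\sqrt{2/\pi}\}\le\Psi(m,s)\le|m|+s\sqrt{2/\pi}.$$
It follows that $1\le\theta\le2$ and that
$$R_n(h;\bar m,\bar s)\le\Gamma_n(h)\le\theta R_n(h;\bar m,\bar s).$$
Since $\beta\not\equiv0$, all these quantities are of exact order $\rho_n(h)$.

The definitions of $A_j$ and $c_j$ say that $\bar m=A_j|m_j|c_j^{p+1}$ and $\bar s=A_js_jc_j^{-1/2}$. By homogeneity,
$$A_jR_n(c_jh;m_j,s_j)\le\Gamma_n(h)\le\theta A_jR_n(c_jh;m_j,s_j).\tag{A.11}$$
Part (i) now follows from Theorem 2.2.

For part (ii), every sequence $h_n\in\mathcal H_n$ satisfies Assumption A.4, and so does $c_jh_n$. Hence (A.1) holds for $n$ large at all points of $\mathcal H_n$ and $c_j\mathcal H_n$ simultaneously. Also $\sum_{h\in\mathcal H_n}h=O(1/\log n)$. A union bound gives, uniformly over $h\in\mathcal H_n$,
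$$J_n(h)\ge(1-o_{\mathbb P}(1))\,n\Gamma_n(h),\qquad(c_jh)^j\mathcal E_j(c_jh)=(1+o_{\mathbb P}(1))\,R_n(c_jh;m_j,s_j).\tag{A.12}$$

If $h=tn^{-1/(2p+3)}$, then $\Gamma_n(h)=n^{-(p+1)/(2p+3)}\Gamma_1(t)$. The function $\Psi(m,s)$ is convex, nondecreasing in $|m|$, and strictly increasing in $s>0$. Therefore $t^{-j}\Gamma_1(t)$ is strictly convex in $\log t$. It tends to infinity at both ends, so it has a unique minimizer $t_j$.

Apply (2.1) at the grid point closest to $t_jn^{-1/(2p+3)}$, and apply the first part of (A.12) at $\widehat h_j$. This yields
$$\widehat h_j^{-j}\,\Gamma_n(\widehat h_j)\le(1+o_{\mathbb P}(1))\inf_{h>0}h^{-j}\Gamma_n(h).$$
Thus $n^{1/(2p+3)}\widehat h_j\to t_j$ in probability. Combining the last display with (A.11) and the second part of (A.12) gives the oracle inequality. ∎

#### A.2.1. Proof of Corollary 2.4

On $[-1,1]$, the function $L_v$ is a polynomial of degree at most $p+2$ that is orthogonal to all polynomials of degree at most $p$. In terms of the Legendre polynomials $\mathsf P_k$,
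$$L_v=-\tfrac32(a\,\mathsf P_{p+1}+b\,\mathsf P_{p+2}).$$
The boundary values $L_v(\pm1)=\mp\frac32\pi_v(\pm1)$ give $a+b=\prod_l(1-v_l)$ and $a-b=\prod_l(1+v_l)$. Hence $|b|<a$. Since $m(v)$ is proportional to $a$, the ratio $s(v)/|m(v)|$ is a constant multiple of
$$S=\Big(1+\frac{2p+3}{2p+5}\,\frac{b^2}{a^2}\Big)^{1/2}\in[1,\sqrt2].$$

Give $v$ the law $|m|\,d\nu/\bar m$. Then $\theta=\sup_t\mathbb E\Psi(t,S)/\Psi(t,\mathbb ES)$. With $\varphi$ the standard normal density, for $s\ge1$,
$$\partial_s^2\Psi(t,s)=\frac2s\Big(\frac ts\Big)^2\varphi\Big(\frac ts\Big)\le\frac2e\sqrt{2/\pi}.$$
Taylor's formula and the bound $\Psi(t,\mathbb ES)\ge\sqrt{2/\pi}\,\mathbb ES$ yield
$$\theta\le1+\frac{\operatorname{Var}S}{e\,\mathbb ES}.\tag{A.13}$$
Moreover,
$$\operatorname{Var}S\le(\sqrt2-\mathbb ES)(\mathbb ES-1)\le(2^{1/4}-1)^2\,\mathbb ES.$$
So $\theta\le1+(2^{1/4}-1)^2/e<1.014$.

For $p=1$ we have $a=1$ and $b=-v$, whence
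$$m(v)=-\tfrac25,\qquad s(v)^2=\tfrac9{10}\big(1+\tfrac57v^2\big),\qquad\nu(dv)=\tfrac{15}4(1-v^4)\,dv.$$
The measure $\nu$ has mass $6$, and $\mathbb Ev^{2k}=5/\{(2k+1)(2k+5)\}$. Thus $\mathbb ES^2=172/147$. The binomial series for $\mathbb ES$ alternates, and its partial sums of orders $6$ and $7$ give $1.07908<\mathbb ES<1.07912$. Then (A.13) gives $\theta<1.002$.

Finally, $m_0=1/5$, $s_0^2=3/5$, $\bar m=12/5$ and $\bar s=6\sqrt{9/10}\,\mathbb ES$. Therefore
$$c_0=\big(2\sqrt{2/3}\,/\,\mathbb ES\big)^{2/5}=1.180\ldots,\qquad A_0=12/c_0^2=8.61\ldots\qquad∎$$

### A.3. Proof of Lemma 2.1

Fix $n$ large and work on $\Omega_n$, where $J_n(h)$ is almost surely finite by (A.9). At each dyadic point, $\mathbf S_0$ is interior to $\Pi_0$. So every piece contains a relative neighbourhood of each of its dyadic points, and no breakpoint is dyadic.

Let $x^*$ be a breakpoint. In every fine enough dyadic partition, the left endpoint $x$ of the cell containing $x^*$ belongs to the piece on the left of $x^*$. Write $x^*=x+ht$, with $0<t<\tau=\delta/h$. The basis that is optimal at $x$ is also optimal at $x^*$, where the minimizer is not unique. So at least one of the $d$ coordinates $\boldsymbol\Lambda_k^\top\mathbf S_t$ is at an endpoint of its range in $\Pi_t$.

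Call $x^*$ *regular* if this happens for exactly one $k$, and if no derivative of order $0,\dots,p$ of any of the $d$ Lagrange polynomials vanishes at $t$. At a regular breakpoint, (A.5) shows that the two adjacent polynomials differ by a nonzero multiple of the $k$th Lagrange polynomial. This gives both assertions of the lemma. It remains to show that almost surely every breakpoint is regular.

Use (A.6), the bound $|\mathbf S_t-\mathbf S_0|\le Cn\tau$, and the fact that $\mathbf S_0$ has density at most $\sup\phi$. For some coordinate to reach an endpoint before time $\tau$, the vector $\mathbf S_0\in\Pi_0$ must lie in a set of volume at most $C_n\tau$, uniformly in $\mathbf u$, by (A.4). For two coordinates to do so, it must lie in a set of volume at most $C_{n,\mathbf u}\tau^2$. Also, for almost every $\mathbf u$, no derivative of order at most $p$ of a Lagrange polynomial vanishes on $[0,\tau]$ once $\tau$ is small.

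By dominated convergence in $\mathbf u$ and (A.3), the probability that $\Omega_n$ occurs and the basis optimal at $x$ meets an irregular breakpoint in the cell is $o(\tau)$, uniformly in $x$. There are $O(1/\tau)$ cells, as $n$ is fixed. Letting $\tau\to0$ and applying Fatou's lemma concludes the proof. ∎

### A.4. Proof of Lemma A.5

We first bound the characteristic function. Given a covariate with $|u|<1$, the indicator $\mathbb I(Y<\mathbf b^\top\mathbf U(u))$ is Bernoulli with parameter in $[c,1-c]$. The characteristic function at $(\boldsymbol\xi,\boldsymbol\zeta)$ of the contribution of one observation to $(\mathbf S_0^\circ,\mathbf D_n)$ therefore has modulus at most
$$1-ch\int_{-1}^1\big\{1-\cos\big(K(u)\boldsymbol\xi^\top\mathbf U(u)+a(u)\big)\big\}\,du,\qquad\text{where }|a(u)|\le C|\boldsymbol\zeta|/V.$$

We have $1-\cos(y+a)\ge\frac12(1-\cos y)-\frac12a^2$. For each fixed $R$, we also have
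$$\int\{1-\cos(K\boldsymbol\xi^\top\mathbf U)\}\ge c_R|\boldsymbol\xi|^2\quad\text{for }|\boldsymbol\xi|\le R.$$
Near zero this holds because $\int K^2\mathbf U\mathbf U^\top$ is positive definite. Away from zero it holds by compactness, since $K\boldsymbol\xi^\top\mathbf U$ is continuous and not constant. As $V^2\ge N$, it follows that
$$\big|\mathbb E\exp(i\boldsymbol\xi^\top\mathbf S_0^\circ+i\boldsymbol\zeta^\top\mathbf D_n)\big|\le\exp(-c_RN|\boldsymbol\xi|^2+C|\boldsymbol\zeta|^2),\qquad|\boldsymbol\xi|\le R.\tag{A.14}$$

**Proof of (i).** Split the ordinary observations into three groups of nearly equal size, with contributions $\mathbf S^{(l)}$ and $\mathbf D^{(l)}$, $l=1,2,3$. Esseen's inequality [5] states that, for any random vector $\mathbf S$ in $\mathbb R^d$,
$$\sup_{\mathbf w}\mathbb P(|\mathbf S-\mathbf w|\le r)\le C_r\int_{|\boldsymbol\xi|\le1}|\mathbb Ee^{i\boldsymbol\xi^\top\mathbf S}|\,d\boldsymbol\xi.$$
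By the analogue of (A.14) for one group, this bound is at most $CN^{-d/2}$ for each $\mathbf S^{(l)}$.

By (A.2) and the Lipschitz property of $K$,
$$|\mathbb E\mathbf D^{(l)}|\le CNV^{-1}(h^{p+1}+|\mathbf z|N^{-1/2})\le C(1+|\mathbf z|).$$
The centred fourth moment of $\mathbf D^{(l)}$ is $O(N^2/V^4)=O(1)$. So $\mathbb E|\mathbf D^{(l)}|^4\le C(1+|\mathbf z|)^4$.

Suppose $|\mathbf z|\ge1$. Step 1 gives $|\mathbb E\mathbf S_0^\circ|\ge c\sqrt N|\mathbf z|$. Hence $|\mathbf S_0^\circ|\le r$ forces one of the events
$$F_k=\{|\mathbf S^{(k)}-\mathbb E\mathbf S^{(k)}|\ge c\sqrt N|\mathbf z|\},\qquad k=1,2,3.$$
Since $|\mathbf z|\le\epsilon\sqrt N$, Bernstein's inequality gives $\mathbb P(F_k)\le Ce^{-c|\mathbf z|^2}$. For $|\mathbf z|<1$, take each $F_k$ to be the whole space.

Given $k$ and $l$, choose a group different from both and condition on the other two. Esseen's bound, followed by the Cauchy–Schwarz inequality, gives
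$$\mathbb E\big[\mathbb I(|\mathbf S_0^\circ|\le r)\,\mathbb I(F_k)(1+|\mathbf D^{(l)}|^2)\big]\le CN^{-d/2}(1+|\mathbf z|)^2e^{-c|\mathbf z|^2}.$$
Summing over $k$ and $l$ proves (i).

**Proof of (ii).** Since $\tau\to0$, the quotient $\{K(u-\tau)-K(u)\}/\tau$ tends to $-K'(u)$ boundedly and almost everywhere. Using $\mathbf M(\mathbf b^*)=0$, (A.2), and $\int K'\mathbf U\chi=\int\mathbf L\chi=\mathbf m$, we find
$$N^{-1/2}\,\mathbb E\mathbf S_0^\circ\to g\mathbf N\mathbf z,\qquad\mathbb E\mathbf D_n\to\lambda g\mathbf A\mathbf z+(1-\lambda)\beta(x)\mathbf m.$$
The summands are uniformly small and their covariances converge. By Lindeberg's theorem, $(N^{-1/2}\mathbf S_0^\circ,\mathbf D_n)$ converges in law to $(\mathbf G+g\mathbf N\mathbf z,\mathbf D_{\mathbf z})$, where
$$\mathbf D_{\mathbf z}=\lambda\Big(g\mathbf A\mathbf z-\sigma(x)\int K'\mathbf U\,dW\Big)+(1-\lambda)\beta(x)\mathbf m.$$
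Note that $\mathbf D_{\mathbf z}=\mathbf D+\lambda\mathbf A\mathbf N^{-1}(\mathbf G+g\mathbf N\mathbf z)$. In particular $\mathbf D_{\mathbf z}=\mathbf D$ when $\mathbf G=-g\mathbf N\mathbf z$.

We finish with the classical Fourier argument for non-lattice local limit theorems (Stone [14], Breiman [3]). Let $\psi_0$ be a strictly positive, continuous, integrable function on $\mathbb R^d$ with compactly supported Fourier transform. Put $\psi(\mathbf w)=\psi_0(\mathbf w)e^{i\boldsymbol\xi_0^\top\mathbf w}$. Fourier inversion gives
$$N^{d/2}\,\mathbb E\big[\psi(\mathbf S_0^\circ)e^{i\boldsymbol\zeta^\top\mathbf D_n}\big]=(2\pi)^{-d}\int\widehat\psi(\boldsymbol\xi/\sqrt N)\,\mathbb E\,e^{i\boldsymbol\xi^\top\mathbf S_0^\circ/\sqrt N+i\boldsymbol\zeta^\top\mathbf D_n}\,d\boldsymbol\xi.$$
By (A.14) and dominated convergence, this tends to
$$\Big(\int\psi\Big)\,\varphi_{\mathbf G}(-g\mathbf N\mathbf z)\,\mathbb E\big[e^{i\boldsymbol\zeta^\top\mathbf D}\mid\mathbf G=-g\mathbf N\mathbf z\big].$$
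By Lévy's continuity theorem, the finite measures $N^{d/2}\psi_0(\mathbf w)\,\mathbb P(\mathbf S_0^\circ\in d\mathbf w,\mathbf D_n\in d\mathbf y)$ converge weakly to the measure with this Fourier transform. Integrating the bounded continuous function $H/\psi_0$ proves (ii). ∎

## REFERENCES

[1] F. Bauer and M. Reiß, Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24** (2008) 055009.

[2] A.C. Bovik, Streaking in median filtered images. *IEEE Trans. Acoust. Speech Signal Process.* **35** (1987) 493–503.

[3] L. Breiman, *Probability*. Addison-Wesley (1968).

[4] P. Chaudhuri, Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** (1991) 760–777.

[5] C.G. Esseen, On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** (1968) 290–308.

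[6] E. Guerre and C. Sabbah, Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econom. Theory* **28** (2012) 87–129.

[7] P. Hall and M.P. Wand, Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.* **26** (1988) 59–88.

[8] K. Knight, Asymptotics of the regression quantile basic solution under misspecification. *Appl. Math.* **53** (2008) 223–234.

[9] R. Koenker and G. Bassett, Regression quantiles. *Econometrica* **46** (1978) 33–50.

[10] D. Li, Q. Li and Z. Li, Nonparametric quantile regression estimation with mixed discrete and continuous data. *J. Bus. Econom. Statist.* **39** (2021) 741–756.

[11] S. Portnoy, Asymptotic behavior of the number of regression quantile breakpoints. *SIAM J. Sci. Statist. Comput.* **12** (1991) 867–883.

[12] S. Portnoy, Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** (2012) 1714–1736.

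[13] C. Sabbah, Uniform confidence bands for local polynomial quantile estimators. *ESAIM Probab. Stat.* **18** (2014) 265–276.

[14] C.J. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** (1965) 546–551.

[15] H.S. Witsenhausen, On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** (1975) 100–113.

[16] K. Yu and M.C. Jones, Local linear quantile regression. *J. Amer. Statist. Assoc.* **93** (1998) 228–237.

[17] Z. Zhou and W.B. Wu, Local linear quantile estimation for nonstationary time series. *Ann. Statist.* **37** (2009) 2696–2729.
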